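\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\exit}{\operatorname{exit}}
\newcommand{\one}{\mathbf{1}}

\title{One Sweep or Many: A Sharp Truncation Threshold for\\ Multi-Agent Alternate Q-Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taking turns is a simple remedy for non-stationarity in fully decentralized cooperative multi-agent reinforcement learning (MARL). However, the existing guarantee for multi-agent alternate Q-iteration requires each turn to last until an unknown action gap is resolved. In this paper, we determine how long a turn has to be. Let $n$ agents update private Q-tables in cyclic order, with $t$ sweeps per turn, and let $\kappa=(n-1)|S|\gamma^t/(1-\gamma)$. We prove that the joint policy reaches an exact Nash equilibrium from any initialization if $t=1$ or if $\kappa<1$. Neither condition involves the rewards, the transitions or the actions, and a vanishing switching tolerance also removes the assumption of unique maximizers. The constant $1$ is optimal: for every $\delta>0$ and all large $|S|$, the iteration cycles on an open set of games whenever $t\ge2$ and $\kappa\ge1+\delta$. Thus one sweep per turn is always safe, while two may not be. The convergence result tolerates vanishing errors and extends to learning from a single trajectory.
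\end{abstract}

\section{Introduction}

In fully decentralized cooperative MARL, agents maximize a common return without exchanging actions, parameters or value estimates. If they all learn at once, as in independent Q-learning \citep{tan1993}, each of them faces a non-stationary environment. Multi-agent alternate Q-learning (MA2QL) of \citet{su2022} avoids this by letting one agent learn at a time.

The theory of MA2QL concerns \emph{multi-agent alternate Q-iteration}, in which the active agent applies a finite number of Bellman sweeps to its own Q-table. Theorem~1 of \citet{su2022} gives convergence to a Nash equilibrium if the limiting Q-functions have unique maximizers and every turn ends within $\varepsilon$ of the optimal Q-function of that turn. Its proof takes $\varepsilon$ to be a fraction of an action gap $\Delta$. The prescribed number of sweeps therefore grows like $\log(1/\Delta)$. The agents do not know this number, and it is unbounded even among games of a fixed size. Yet \citet{su2022} observe convergence in a random game with a single sweep per turn.

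In this paper, we show that the action gap is not what governs truncation. For $n$ agents in cyclic order, state space $S$, discount factor $\gamma$ and $t$ sweeps per turn, the relevant quantity is
\[
\kappa=\frac{(n-1)\,|S|\,\gamma^t}{1-\gamma},
\]
and the picture is as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
sweeps per turn & outcome & result\\
\midrule
$t=1$ & converges to a Nash equilibrium & Theorem~\ref{thm:conv}\\
$t\ge2$, \ $\kappa\ge1+\delta$, \ $|S|\ge S_0(\delta)$ & cycles on an open set of games & Theorem~\ref{thm:cycle}, Corollary~\ref{cor:sharp}\\
$\kappa<1$ & converges to a Nash equilibrium & Theorem~\ref{thm:conv}\\
\bottomrule
\end{tabular}
\end{center}

The convergence statements apply to the unmodified iteration under the unique-maximizer assumption of \citet{su2022}. They apply to \emph{every} game if the agent in turn $m$ ignores apparent gains of at most $1/m$. The threshold is uniform, since $S_0(\delta)$ does not depend on $n$, $\gamma$ or $t$. We also treat non-cyclic orders and inexact sweeps, and obtain almost sure convergence for a sample-based form of MA2QL.

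\section{Background}

\subsection{Preliminaries}

\textbf{Cooperative Markov game.} There are $n\ge2$ agents, a finite state space $S$, finite action sets $A_i$, a transition function $P$, a common reward $r$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. As in the analysis of \citet{su2022}, the state is observed. A deterministic stationary joint policy $\pi=(\pi^i,\pi^{-i})$ has Bellman operator $T_\pi V=r_\pi+\gamma P_\pi V$, with fixed point $V^\pi$.

\textbf{Nash equilibrium.} Fixing $\pi^{-i}$ leaves agent $i$ with an MDP. The \emph{Nash gap} of $\pi$ is the largest amount, over agents and states, by which the optimal value of that MDP exceeds $V^\pi$. A \emph{Nash equilibrium} is a joint policy with zero gap.

\textbf{Notation.} Inequalities between vectors are componentwise, and scalars are identified with constant vectors. We write $\|V\|$ for the maximum norm, $\spn(V)=\max V-\min V$ for the span, and $\Sigma V=\sum_sV(s)$. Every Bellman operator $T$, for a policy or for an MDP, is monotone and satisfies $T(V+c)=TV+\gamma c$. Hence
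\begin{equation}\label{eq:basic}
\gamma\min(U-V)\le TU-TV\le\gamma\max(U-V),
\end{equation}
and $T$ is a $\gamma$-contraction in both norm and span.

\subsection{Multi-Agent Alternate Q-Iteration}

The initial tables and the initial joint policy $\pi_0$ are arbitrary. In turn $m=1,2,\dots$, agent $i=i_m$ is active and the others follow $\pi_{m-1}^{-i}$. Let $T_m$ be the Bellman optimality operator of the resulting MDP, and let $V_m^*$ and $Q_m^*$ be its optimal value and Q-function. Starting from its stored table $Q_m^0$, the agent performs the sweeps $k=1,\dots,t_m$:
\begin{equation}\label{eq:sweep}
Q_m^k(s,a)=r\big(s,a,\pi_{m-1}^{-i}(s)\big)+\gamma\sum_{s'}P\big(s'\mid s,a,\pi_{m-1}^{-i}(s)\big)U_m^{k-1}(s')+\xi_m^k(s,a).
\end{equation}
Here $U_m^k(s)=\max_aQ_m^k(s,a)$, and the errors satisfy $\|\xi_m^k\|\le e_m$. The sweeps are \emph{exact} if $e_m=0$. The agent stores $Q_m=Q_m^{t_m}$, and we write $V_m=U_m^{t_m}$. If $p(m)$ is the previous turn of the same agent, then $U_m^0=V_{p(m)}$. In particular, the agent does not start from the estimate of its predecessor, which it cannot see.

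\textbf{Policy update.} The active agent then revises its policy, which gives $\pi_m$. Under the \emph{greedy rule}, it selects any maximizer of $Q_m(s,\cdot)$, and we set $\eta_m=0$. Under the \emph{lazy rule} with tolerance $\eta_m>0$, it keeps its current action at $s$ if that action is within $\eta_m$ of the maximum, and selects a maximizer otherwise. Both rules give
\begin{equation}\label{eq:err}
\big\|U_m^k-T_m^kU_m^0\big\|\le He_m,\qquad
T_mU_m^{t_m-1}-e_m\le V_m\le T_{\pi_m}U_m^{t_m-1}+e_m+\eta_m .
\end{equation}
Since the agent may keep its policy, we also have $T_mV\ge T_{\pi_{m-1}}V$ for all $V$.

\textbf{Update order.} An order has \emph{delay} $\tau$ if every agent is active at least once in any $\tau+1$ consecutive turns. The \emph{cyclic} order $1,\dots,n,1,\dots,n,\dots$ has delay $n-1$ and $p(m)=m-n$. The iteration of \citet{su2022} uses exact sweeps and the greedy rule. We call it the \emph{standard iteration} when the order is cyclic and $t_m=t$ is constant.

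\section{Method}

We first give two conditions under which truncated turns lead to an equilibrium. We then show that the iteration can fail in essentially the whole range between them. Finally, we replace the sweeps by samples.

\subsection{Convergence of Truncated Q-Iteration}

With one sweep per turn, the private estimates of different agents interleave into a single monotone sequence. The following special case shows the mechanism.

\begin{lemma}[one-sweep Q-iteration]\label{lem:one}
Let $0\le r\le1$, and run the standard iteration with $t=1$ from zero tables. Then $V_{m-1}\le V_m\le V^{\pi_m}$ for all $m\ge 1$, where $V_0=0$, and
\[
\sum_{m\ge1}\max\big\{\|V_m^*-V^{\pi_{m-1}}\|,\ \|V_m^*-V^{\pi_m}\|\big\}\le n|S|H^2 .
\]
For $n=2$, the Nash gaps of $\pi_1,\pi_2,\dots$ sum to at most $4|S|H^2$.
\end{lemma}
\begin{proof}
Put $V_m=0$ for $m\le0$. We have $V_1\ge V_0$, and by induction, for $m\ge2$,
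\[
V_m=T_mV_{m-n}\ge T_{\pi_{m-1}}V_{m-n}\ge T_{\pi_{m-1}}V_{m-1-n}=V_{m-1}.
\]
Thus $T_{\pi_m}V_m\ge T_{\pi_m}V_{m-n}=V_m$, which implies $V^{\pi_m}\ge V_m$. Both $V^{\pi_{m-1}}$ and $V^{\pi_m}$ therefore lie between $V_{m-n}$ and $V_m^*$. By contraction, $\|V_m^*-V_{m-n}\|\le H\|V_m-V_{m-n}\|\le H\,\Sigma(V_m-V_{m-n})$. The sum over $m$ telescopes, and $V_m\le H$. For $n=2$, the best-response values against $\pi_m$ are $V_m^*$ and $V_{m+1}^*$.
\end{proof}

For $t\ge2$ this argument breaks down. The estimate $V_{m-1}$ may rely on actions that were maximizers in early sweeps but are absent from $\pi_{m-1}$, and the next agent cannot use them. We instead track the lower bound of \citet{macqueen1966} on the true value $V^{\pi_m}$,
\begin{equation}\label{eq:W}
W_m=V_m-Hg_m,\qquad g_m=\max\big(V_m-T_{\pi_m}V_m\big),
\end{equation}
where $g_m$ may be negative. This bound can fall only in proportion to how outdated the active agent's estimate is.

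\begin{lemma}[cost of truncation]\label{lem:cost}
In every turn $m$ whose agent has been active before,
\[
W_m\ge W_{m-1}-H\gamma^{t_m}\spn\big(V_{m-1}-V_{p(m)}\big)-3H^2e_m-H\eta_m .
\]
\end{lemma}

With delay $\tau$, a unit gain in one state is unknown to the active agent in at most $\tau$ later turns. Each such turn costs at most $H\gamma^t$ in each of the $|S|$ states. Comparing the gain with the total cost leads to the following theorem.

\begin{theorem}[truncated multi-agent alternate Q-iteration]\label{thm:conv}
Let $e_m\to0$ and $\eta_m\to0$, and suppose that one of the following holds.
\begin{enumerate}[label=\textup{(\Alph*)},nosep]
\item The order is cyclic and $t_m=1$ for all $m$.
\item The order has delay $\tau$, and $t_m\ge t$ for all $m$, where $\kappa:=\tau|S|\gamma^t/(1-\gamma)<1$.
\end{enumerate}
Then, in every game and from every initialization:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
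\item $V_m$ converges to a vector $\bar V$, $\|Q_m-Q_m^*\|\to0$, and $V^{\pi_m}=V_m^*=\bar V$ for all large $m$.
\item If every limit point of each agent's tables has a unique maximizer in every state, then $\pi_m$ equals a fixed Nash equilibrium for all large $m$.
\item Under the lazy rule with $\eta_{m+1}/\eta_m\to1$ and $e_m/\eta_m\to0$, the conclusion of \textup{(ii)} holds with no uniqueness assumption.
\end{enumerate}
\end{theorem}

The remaining proofs are given in Appendix~\ref{app:proofs}.

Part (ii) is the conclusion of Theorem~1 of \citet{su2022} under their uniqueness assumption, phrased so as not to presuppose that the tables converge. Their hypothesis of $\varepsilon$-convergence in each turn is no longer needed. By part (i), it holds eventually for every $\varepsilon$. Part (iii) applies, for example, to exact sweeps with $\eta_m=1/m$. It gives an equilibrium of the original game, with no perturbation of the reward.

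\subsection{Sharpness of the Threshold}

The accounting behind Theorem~\ref{thm:conv} may look pessimistic, but a game can realize almost all of the loss that it allows. For $t\ge2$, define
\begin{equation}\label{eq:Lambda}
\Lambda=(n-1)\gamma^t\max_{0\le q\le1}\Big(\frac1{1-\gamma q}-q^{t-1}\Big).
\end{equation}

\begin{theorem}[cycling of truncated Q-iteration]\label{thm:cycle}
Let $n\ge2$, $t\ge2$ and $(|S|-7)\Lambda>1$. There is a game with $|S|$ states and $O(n|S|)$ actions per agent in which the standard iteration, started from zero tables and a suitable $\pi_0$, behaves as follows. The sequence $(\pi_m)$ is periodic and not constant, and no $\pi_m$ is a Nash equilibrium. For some $\zeta>0$, the maximizer of $Q_m(s,\cdot)$ beats every other action by at least $\zeta$, for all $m\ge1$ and $s$. These properties persist under all sufficiently small perturbations of $r$ and $P$.
\end{theorem}

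In the construction, six states turn a unit gain at one of them into a loss of nearly $\Lambda$ at every non-terminal state outside the six. The roles then rotate, so each state rises once per period and sinks back during the rest of it.

Call $(n,|S|,\gamma,t)$ \emph{safe} if every run of the standard iteration with these parameters that satisfies the uniqueness assumption of Theorem~\ref{thm:conv}(ii) converges to a Nash equilibrium. The action sets may be any finite sets.

\begin{corollary}[sharp threshold]\label{cor:sharp}
Let $\kappa=(n-1)|S|\gamma^t/(1-\gamma)$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item The parameters are safe if $t=1$ or $\kappa<1$.
\item They are not safe if $t\ge2$ and $\gamma\kappa\,(1-7/|S|)>1$.
\item For every $\delta>0$ there is $S_0$, depending only on $\delta$, such that they are not safe if $t\ge2$, $|S|\ge S_0$ and $\kappa\ge1+\delta$.
\end{enumerate}
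\end{corollary}

Multiplying the rewards in Theorem~\ref{thm:cycle} by a positive constant scales all tables and preserves the policies. A large constant makes $\zeta$ exceed any given bounded sequence of tolerances, so the lazy rule does not move the threshold. A small constant makes every turn $\varepsilon$-convergent, so no fixed $\varepsilon$ can serve for all games in Theorem~1 of \citet{su2022}.

\subsection{Multi-Agent Alternate Q-Learning}

Theorem~\ref{thm:conv} does not require summable errors, so the sweeps can be estimated from few samples. We use the following tabular form of MA2QL, in the style of phased Q-learning \citep{kearns1999}.
\begin{itemize}
\item Each of the $t$ sweeps of turn $m$ lasts $L_m=\lceil\log^4(m+2)\rceil$ steps of one continuing trajectory. The active agent acts uniformly at random, and the others follow their policies.
\item At the end of sweep $k$, the active agent replaces each visited entry $(s,a)$ of its table by the average of its observed targets $r+\gamma U_m^{k-1}(s')$. Other entries are unchanged.
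\item At the end of the turn, it applies the lazy rule with $\eta_m=1/\log(m+2)$.
\end{itemize}
The schedule is fixed in advance. An agent observes only the state, the reward and its own action.

\begin{corollary}[multi-agent alternate Q-learning]\label{cor:sample}
Suppose that the state chain is irreducible whenever one agent acts uniformly and the others follow deterministic stationary policies. Under \textup{(A)} or \textup{(B)}, almost surely $\pi_m$ equals a fixed Nash equilibrium for all large $m$.
\end{corollary}

\section{Related Work}

\textbf{Learning by turns.} The closest work is \citet{su2022}. Alternating Q-learning was used earlier by \citet{fang2019}, and \citet{nekoei2023} discuss exact sequential best responses. \citet{bertsekas2020} proves convergence of agent-by-agent value iteration with one backup per agent, assuming that distinct policies have distinct values. There, a \emph{single value function is passed from agent to agent}, so no estimate is outdated. Lemma~\ref{lem:one} adapts his monotonicity argument to private tables. To our knowledge, neither convergence with private tables and a gap-free number of sweeps, nor its failure at intermediate numbers of sweeps, was previously known.

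\textbf{Decentralized learning.} \citet{arslan2017} obtain convergence in weakly acyclic games with exploration phases that are long enough to learn each induced MDP accurately; see also \citet{gao2021} and \citet{yongacoglu2023}. They also use a switching tolerance. For identical-interest games, \citet{baudin2022} analyze fictitious play with a common continuation value, and \citet{sayin2022} allow private values when one agent controls the transitions. \citet{donmez2026} reach approximate equilibria with a payoff-based method on three timescales. These three papers rest on approximate monotonicity of value estimates, as our proof does. They concern dynamics with vanishing step sizes and do not address truncated turns.

\textbf{Dynamic programming.} Cycles in single-agent asynchronous policy iteration were found by \citet{williams1993}. The factor $1/(1-\gamma)$ in our construction reflects the loss of a greedy policy under value error \citep{singh1994}, and we write its rewards using potential-based shaping \citep{ng1999}. Our treatment of non-summable errors is a discrete version of the standard argument for Lyapunov functions with few critical values \citep{benaim1999}.

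\section{Examples}

We report no simulations. The following statements are consequences of the results above.

\textbf{A didactic game.} The tabular experiment of \citet{su2022} has $3$ agents and $30$ states, and it converges for $t=1,5,10,50$. Consider all games of this size with $\gamma=0.9$. Since $600\cdot0.9^{61}<1<460\cdot0.9^{58}$, Corollary~\ref{cor:sharp} shows that $t=1$ and all $t\ge61$ are safe, while no $t$ from $2$ to $57$ is safe. At this discount, only the smallest of their four choices is safe in the worst case.

\textbf{Small games.} Two agents with two sweeps per turn can cycle on eight states whenever $\gamma^3>1-\gamma$, for instance when $\gamma\ge0.7$.

\textbf{Update order.} Condition (A) does not extend to all orders of bounded delay. An agent's own policy does not enter \eqref{eq:sweep}. So, under the greedy rule, the order $1,1,2,2,1,1,\dots$ with one sweep per turn reproduces the cyclic order with two sweeps, and it cycles in the preceding example.

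\section{Conclusion and Discussion}

We have shown that multi-agent alternate Q-iteration needs no knowledge of an action gap. One sweep per turn suffices, and so does any number of sweeps above $\log\big((n-1)|S|/(1-\gamma)\big)/\log(1/\gamma)$. Between the two the iteration can cycle, and the constant in the threshold is asymptotically exact.

The equilibrium that is reached need not be optimal, and our results assume tables and an observed state. We give a finite-time bound on the Nash gap only in the two-agent case of Lemma~\ref{lem:one}. The cycling games use $O(n|S|)$ actions per agent, and we do not know the threshold when the number of actions is bounded.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof for Lemma~\ref{lem:cost}}

\begin{proof}
Write $t=t_m$, $T=T_m$, $\pi=\pi_{m-1}$, $g=g_{m-1}$, $U=V_{p(m)}$ and $D=V_{m-1}-U$. Iterating $T_\pi V_{m-1}\ge V_{m-1}-g$ gives $T_\pi^tV_{m-1}\ge V_{m-1}-H(1-\gamma^t)g$. By \eqref{eq:basic} and \eqref{eq:err},
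\begin{equation}\label{eq:Vlow}
V_m\ge T_\pi^tU-He_m\ge V_{m-1}-H(1-\gamma^t)g-\gamma^t\max D-He_m .
\end{equation}
Next,
\[
U-TU\le U-T_\pi U=(V_{m-1}-T_\pi V_{m-1})-D+\gamma P_\pi D\le c:=g-\min D+\gamma\max D .
\]
Hence $T^{t-1}U-T^tU\le\gamma^{t-1}c$ by \eqref{eq:basic}, and $U_m^{t-1}-V_m\le\gamma^{t-1}c+2He_m$. Using \eqref{eq:err} again,
\begin{equation}\label{eq:gup}
g_m\le\gamma\max\big(U_m^{t-1}-V_m\big)+e_m+\eta_m\le\gamma^tc+2He_m+\eta_m .
\end{equation}
Substitute \eqref{eq:Vlow} and \eqref{eq:gup} into $W_m-W_{m-1}=V_m-V_{m-1}+Hg-Hg_m$. The terms in $g$ cancel. Since $1+\gamma H=H$, the terms in $D$ add up to
\[
-\gamma^t\max D-H\gamma^t(\gamma\max D-\min D)=-H\gamma^t\spn(D).
\]
The error terms add up to at least $-3H^2e_m-H\eta_m$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:conv}}

In case (A), let $|\cdot|$ denote the maximum norm of a vector and put $\tau=n-1$. In case (B), let it denote the span. In both cases $|V|\le2\|V\|$ and $\spn(V)\le2|V|$. Constants $C$ depend only on $\gamma$, $|S|$ and $\tau$, and $m$ is large enough for all quantities to be defined. By contraction, $V_m$ is bounded, and hence so is $W_m$. We use the following elementary fact: for $x_m\ge0$ and $0\le\gamma'<1$,
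\begin{equation}\label{eq:rec}
x_m\le\gamma'\max_{1\le j\le\tau+1}x_{m-j}+o(1)\quad\Longrightarrow\quad x_m\to0 .
\end{equation}
Indeed, such a sequence is bounded and satisfies $\limsup x_m\le\gamma'\limsup x_m$.

\begin{lemma}[turns with little change]\label{lem:quiet}
Let $\beta_m=|V_m-V_{p(m)}|+e_m+\eta_m$. Each of $\|V_m^*-V^{\pi_m}\|$, $|V_m-V^{\pi_m}|$ and $\|W_m-V^{\pi_m}\|$ is at most $C\beta_m$.
\end{lemma}
\begin{proof}
Write $T=T_m$, $V^*=V_m^*$, $\pi=\pi_m$ and $U=V_{p(m)}$. Since $T^{t_m}$ is a $\gamma$-contraction that fixes $V^*$, we have $|U-V^*|\le H|U-T^{t_m}U|\le C\beta_m$. By \eqref{eq:err}, $|U_m^k-V^*|\le C\beta_m$ for $0\le k\le t_m$. With $U'=U_m^{t_m-1}$, \eqref{eq:basic} and \eqref{eq:err} give
\begin{align*}
0\le V^*-T_\pi V^*&=(TV^*-TU')+(TU'-T_\pi U')+(T_\pi U'-T_\pi V^*)\\
&\le\gamma\spn(U'-V^*)+2e_m+\eta_m\le C\beta_m .
\end{align*}
As $\|V^*-V^\pi\|\le H\|V^*-T_\pi V^*\|$, this proves the first bound. The second follows by the triangle inequality. For the third, put $Y=V_m-V^\pi$. Then $g_m=\max(Y-\gamma P_\pi Y)$ lies between $(1-\gamma)\max Y$ and $\max Y-\gamma\min Y$. Therefore $-H\spn(Y)\le W_m-V^\pi\le0$.
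\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\sigma_m=|V_m-V_{m-1}|$, so that $\beta_m\le\sum_{j=0}^\tau\sigma_{m-j}+o(1)$. Let $F$ be the finite set of numbers $\Sigma V^\pi$, where $\pi$ ranges over deterministic stationary joint policies.

\emph{Step 1: a potential.} We construct a bounded real sequence $\Phi_m$ and a constant $c>0$ with
\begin{align}
\Phi_m-\Phi_{m-1}&\ge c\,\sigma_m-o(1),\label{eq:ascent}\\
\operatorname{dist}(\Phi_m,F)&\le C\sum_{j=0}^{\tau}\sigma_{m-j}+o(1).\label{eq:near}
\end{align}

In case (A), \eqref{eq:err} gives
\[
V_m\ge T_{\pi_{m-1}}V_{m-n}-e_m,\qquad V_{m-1}\le T_{\pi_{m-1}}V_{m-1-n}+e_{m-1}+\eta_{m-1}.
\]
So $\nu_m=\max\{0,\max(V_{m-1}-V_m)\}$ satisfies $\nu_m\le\gamma\nu_{m-n}+o(1)$, and $\nu_m\to0$ by \eqref{eq:rec}. Take $\Phi_m=\Sigma V_m$. Then $\Phi_m-\Phi_{m-1}\ge\sigma_m-2|S|\nu_m$, which is \eqref{eq:ascent}.

In case (B), we use that every vector $w$ satisfies $\Sigma w\ge\spn(w)+|S|\min w$. The vector $w=W_m-W_{m-1}$ has span $\sigma_m$. Since $m-1-p(m)\le\tau$, Lemma~\ref{lem:cost} yields
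\[
\Sigma W_m-\Sigma W_{m-1}\ge\sigma_m-\frac\kappa\tau\sum_{j=1}^\tau\sigma_{m-j}-o(1).
\]
Take $\Phi_m=\Sigma W_m-\frac\kappa\tau\sum_{j=0}^{\tau-1}(\tau-j)\sigma_{m-j}$. From $m-1$ to $m$, the subtracted term grows by $\kappa\sigma_m-\frac\kappa\tau\sum_{j=1}^\tau\sigma_{m-j}$. So \eqref{eq:ascent} holds with $c=1-\kappa$.

In both cases, \eqref{eq:near} follows from Lemma~\ref{lem:quiet} by comparing $\Phi_m$ with $\Sigma V^{\pi_m}$.

\emph{Step 2: the potential converges.} Suppose that it does not. Choose an interval $[v-2\delta,v+2\delta]$, with $\delta>0$, that lies strictly between $\liminf\Phi_m$ and $\limsup\Phi_m$ and avoids $F$. The sequence passes from above $v+\delta$ to below $v-\delta$ infinitely often, and its downward steps tend to zero by \eqref{eq:ascent}. Hence there are blocks $m_1\le m\le m_2$, with $m_1\to\infty$ and $L=m_2-m_1\to\infty$, on which $\Phi_m\in[v-\delta,v+\delta]$. Summing \eqref{eq:ascent} over such a block gives
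\[
c\sum_{m_1<m\le m_2}\sigma_m\le2\delta+o(L)=o(L).
\]
Summing \eqref{eq:near} over $m_1+\tau<m\le m_2$ then gives $\delta(L-\tau)\le o(L)$, a contradiction. So $\Phi_m$ converges. By \eqref{eq:ascent}, $\sigma_m\to0$, and thus $\beta_m\to0$.

\emph{Step 3: values.} The vectors $V_m^*$ and $V^{\pi_m}$ range over a finite set, so Lemma~\ref{lem:quiet} forces them to be equal for large $m$. Then $V^{\pi_m}=V_m^*\ge V^{\pi_{m-1}}$. A monotone sequence in a finite set is eventually constant, and we call its final value $\bar V$. Let $d_m=\|Q_m-Q_m^*\|$. For large $m$ we have $V_m^*=V_{p(m)}^*$, so $\|V_{p(m)}-V_m^*\|\le d_{p(m)}$. By \eqref{eq:sweep},
\begin{equation}\label{eq:d}
d_m\le\gamma d_{p(m)}+He_m .
\end{equation}
Thus $d_m\to0$ by \eqref{eq:rec}, and (i) follows.

\emph{Step 4: policies.} For large $m$ we have $V^{\pi_{m-1}}=V^{\pi_m}=V_m^*$. So both the old and the new action of the active agent maximize $Q_m^*(s,\cdot)$ in every state.

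For (ii), note that $Q_m^*$ takes finitely many values. For large $m$, its value occurs in infinitely many turns of agent $i_m$, and it is a limit point of that agent's tables because $d_m\to0$. Its maximizers are then unique, and $\pi_m=\pi_{m-1}$.

For (iii), divide \eqref{eq:d} by $\eta_m$. Since $\eta_{p(m)}/\eta_m\to1$ and $e_m/\eta_m\to0$, \eqref{eq:rec} gives $d_m/\eta_m\to0$. For large $m$, the old action is within $2d_m\le\eta_m$ of the maximum of $Q_m(s,\cdot)$, so the lazy rule keeps it.

In either case $\pi_m$ is eventually a fixed policy $\pi$, with $V^\pi=V_m^*$ for all large $m$. Every agent is active infinitely often, so $\pi$ is a Nash equilibrium.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:cycle}}

We first prescribe the choices available in each turn, and afterwards build one fixed game that offers these choices.

Let $S=X\cup\{\bot\}$, where $\bot$ is absorbing and all value vectors vanish at $\bot$. An \emph{option} is a pair $(\rho,\mu)$ of a reward and a next-state distribution. Its value on a vector $U$ is $\rho+\gamma\mu\cdot U$. The option $\exit(v)$ pays $v$ and moves to $\bot$, so its value is always $v$.

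Every state in $X$ has a current option. A \emph{script} specifies, for each turn and each $s\in X$, a \emph{new} option and at most one \emph{extra} option. The \emph{menu} at $s$ consists of these and the current, or \emph{old}, option. Turn $m$ performs $t$ sweeps of value iteration over the menus, from $U_m^0=V_{m-n}$ to $U_m^t=V_m$, and the new options then become current. The script is \emph{followed} if, in the last sweep of every turn and in every state, the new option has strictly larger value than the other entries of the menu.

The system is at \emph{$(x,\delta)$-rest}, for $x\in\mathbb R^X$, if the current options are $\exit(x(s))$ and the $n$ most recent value vectors are within $\delta$ of $x$ in norm.

\begin{lemma}[one epoch]\label{lem:epoch}
Let $G\subset X$ consist of six states, let $b\in G$, and let $x,x'\in\mathbb R^X$ satisfy
\[
x'>x+\one_b\ \text{ on }G,\qquad x'>x-\Lambda\ \text{ on }X\setminus G .
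\]
For every sufficiently small $\delta>0$, there is a script of $2n+1$ turns that is followed from every $(x,\delta)$-rest and ends at one and the same $(x',\delta)$-rest. In each of its turns, the true value at $b$ of the policy formed by the current options strictly increases.
\end{lemma}

\begin{proof}
For $q\in(0,1]$ and $0<\alpha<q\gamma^t/(1-\gamma q)$, put
\[
\ell=\gamma^{t-1}(1-q^{t-1}),\qquad\lambda=(n-1)\gamma(\alpha+\ell).
\]
As $\alpha$ tends to its upper limit, $\lambda$ tends to $(n-1)\gamma^t\big(1/(1-\gamma q)-q^{t-1}\big)$. The supremum of $\lambda$ is therefore $\Lambda$. Fix $q$ and $\alpha$ such that $x'>x-\lambda$ on $X\setminus G$.

Label $G$ as $\{*,0,1\}\times\mathbb Z_2$ with $b=(*,0)$, and call the first coordinate the \emph{layer}. Define a Markov kernel $K$ on $G$ as follows. From $(*,z)$ it moves to $(*,z+1)$. For $c\in\{0,1\}$, it moves from $(c,z)$ to $(c,z+1)$ with probability $q$, and to $(*,z+1)$ otherwise. Let $z_0=(t-1)\bmod2$.

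Let $\theta>0$ be small, and put $y=x+\one_b+\theta$ on $G$. We measure values on $G$ relative to $y$ and write $\tilde U=U-y$. For a distribution $\mu$ on $G$, let $\langle u,\mu\rangle$ be the option at $s\in G$ with transition $\mu$ and reward $y(s)-\gamma\mu\cdot y+u$. Its relative value on $U$ is $u+\gamma\mu\cdot\tilde U$.

Number the turns $j=0,\dots,2n$. On $G$, the first $n+1$ turns are as follows.
\begin{itemize}[nosep]
\item For $0\le j\le n-1$, the new option at $s$ is $\langle j\theta,K(s,\cdot)\rangle$.
\item For $1\le j\le n-1$, both states of layer $j\bmod2$ have the extra option $\langle\alpha,\mu_0\rangle$, where $\mu_0$ is the point mass at $(*,z_0)$.
\item For $j=n$, the new option at $s$ is $\exit(y(s)+nH\theta)$.
\end{itemize}
These options lead only to $G\cup\{\bot\}$, so we can analyze $G$ by itself. Assume for now that the system starts at $(x,0)$-rest. Then turns $0,\dots,n-1$ all start from $\tilde U^0=-\one_b-\theta$.

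\emph{Turn $0$.} The old option has relative value $-\one_b(s)-\theta$. The first sweep gives $\tilde U^1(b)=-\gamma\theta$, and $-\theta\le\tilde U^1\le0$ on all of $G$. These bounds are preserved by further sweeps. Since $t\ge2$, the new option has relative value at least $-\gamma\theta>-\theta$ in the last sweep, and it wins strictly.

\emph{Turns $1\le j\le n-1$.} The new option beats the old one by exactly $\theta$. To compare it with the extra option, we compute the sweeps at $\theta=0$ and use continuity. Let $c=j\bmod2$. Layers $*$ and $1-c$ have no extra option and together are closed under $K$. On them $\tilde U^k=-\gamma^kK^k\one_b$, that is,
\begin{equation}\label{eq:osc}
\tilde U^k(*,z)=-\gamma^k\,\one[z+k\text{ even}],\qquad
\tilde U^k(1-c,z)=-\gamma^k(1-q^k)\,\one[z+k\text{ even}].
\end{equation}
The extra option has relative value $\alpha+\gamma\tilde U^{k-1}(*,z_0)$ in sweep $k$. This is at most $\alpha$ in every sweep, equals $\alpha$ in sweep $t-1$, and equals $\alpha-\gamma^t$ in sweep $t$. By induction, $\tilde U^k\le\alpha$ on layer $c$ for all $k$, so $\tilde U^{t-1}=\alpha$ there. In the last sweep, the new option on layer $c$ therefore has relative value at least
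\[
\gamma q\alpha-(1-q)\gamma^t>\alpha-\gamma^t,
\]
where we used $\alpha(1-\gamma q)<q\gamma^t$. Hence the new option wins strictly for small $\theta>0$. Thus the extra option is never selected, although it raises the estimate of layer $c$.

\emph{Turn $n$.} This turn starts from the output of turn $0$, so $\tilde U^0\le0$. Whenever $\tilde U\le nH\theta$, the old option has relative value at most $(n-1)\theta+\gamma nH\theta<nH\theta$. So the new exit wins strictly in every sweep, and $\tilde U^k=nH\theta$ for $k\ge1$.

\emph{States outside $G$.} Let $s_j=(j\bmod2,\,z_0)\in G$. The calculations above show that, as $\theta\to0$,
\begin{equation}\label{eq:zigzag}
\tilde U_j^{t-1}(s_j)\to\begin{cases}0,&j=0,\\ \alpha,&1\le j\le n-1,\end{cases}
\qquad
\tilde U_j^{t-1}(s_{j-1})\to\begin{cases}-\ell,&1\le j\le n-1,\\ 0,&j=n.\end{cases}
\end{equation}
A state $s\in X\setminus G$ has no extra options. Its new option moves deterministically to $s_j$ in turn $j\le n-1$, and is an exit in turn $n$. We choose the reward so that, in the last sweep, the value of the new option exceeds that of the old one by exactly $\theta$. This is well defined, because both options lead to $G\cup\{\bot\}$. Then $V_0(s)=x(s)+\theta$, and for $1\le j\le n$,
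\[
V_j(s)=V_{j-1}(s)+\theta+\gamma\big(\tilde U_j^{t-1}(s_{j-1})-\tilde U_{j-1}^{t-1}(s_{j-1})\big).
\]
Summing and using \eqref{eq:zigzag}, we obtain $V_n(s)\to x(s)-(n-1)\gamma(\ell+\alpha)=x(s)-\lambda$.

\emph{Return to rest.} After turn $n$, all current options are exits, with some vector of rewards $x''$. As $\theta\to0$, $x''$ tends to $x+\one_b$ on $G$ and to $x-\lambda$ elsewhere. Fix $\theta$ so small that $x''<x'$ and all the comparisons above are strict. This fixes the options of turns $0,\dots,n$. The finitely many comparisons are continuous in the starting vectors, so they remain strict from every $(x,\delta)$-rest if $\delta$ is small enough.

In the last $n$ turns, the new options are exits with reward vectors $x_1,\dots,x_n$, where $x''<x_1<\dots<x_n=x'$ and each $x_j$ is within $\delta$ of $x'$. There are no extra options. These turns are followed, and they output exactly $x_1,\dots,x_n$.

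Finally, the true value at $b$ is $x(b)$ before the epoch and $y(b)+jH\theta$ after turn $j\le n$. It then takes the values $x_1(b),\dots,x_n(b)$. This sequence is strictly increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
\emph{Step 1: a periodic script.} Let $N=|S|-1$ and $X=\mathbb Z_N$. By assumption $(N-6)\Lambda>1$, and in particular $N\ge7$. Choose $\lambda'<\Lambda$ and $u>0$ with $(N-6)\lambda'=1+6u$. For $h=0,\dots,N-1$, let $G_h=\{h,\dots,h+5\}$, and define $x^0=0$ and
\[
x^{h+1}=x^h+\one_h+u\one_{G_h}-\lambda'\one_{X\setminus G_h}.
\]
Each state lies in six of the sets $G_h$, so $x^N=1+6u-(N-6)\lambda'=0$. Apply Lemma~\ref{lem:epoch} to $(G,b,x,x')=(G_h,h,x^h,x^{h+1})$ for each $h$, with a common $\delta$. Concatenate the $N$ scripts and repeat them forever. The resulting script is followed from $(0,0)$-rest, and it repeats after $R=(2n+1)N$ turns. Every epoch ends with prescribed value vectors, so the iterates are eventually periodic. Let $B$ bound the norms of all $U_m^k$.

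\emph{Step 2: a game that realizes the script.} Give each agent the action set $\mathbb Z_R\cup\{\star\}$. Let $\mathbf a_0=(0,\dots,0)$, and obtain $\mathbf a_m$ from $\mathbf a_{m-1}$ by adding $1$ to coordinate $i_m$. This sequence has period $nR$, and we read its indices modulo $nR$. Let $\mathbf a_m^\star$ be $\mathbf a_m$ with coordinate $i_m$ replaced by $\star$. Let $E_m$ be the set of joint actions that agree with $\mathbf a_m$ outside coordinate $i_m$.

In $d\le nR/2$ consecutive turns, exactly $\min(d,n)$ coordinates are incremented, each fewer than $R$ times. So two terms of the sequence at cyclic distance $d$ differ in $\min(d,n)$ coordinates. Also, $\mathbf a_{m+1}$ differs from $\mathbf a_m$ in coordinate $i_{m+1}\ne i_m$. Hence the terms are distinct, and the only ones in $E_m$ are $\mathbf a_{m-1}$ and $\mathbf a_m$. If $\mathbf a_{m'}^\star\in E_m$, then $i_{m'}=i_m$ and $\mathbf a_{m'}\in E_m$, which forces $m'=m$.

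At each $s\in X$, we may therefore assign the new option of turn $m$ to $\mathbf a_m$, and its extra option, if there is one, to $\mathbf a_m^\star$. All other joint actions receive $\exit(-B-1)$. At the absorbing state $\bot$, the reward is minus the number of agents that do not play $0$.

Start from zero tables, with $\pi_0(s)=\mathbf a_0$ in every state. The option assigned to $\mathbf a_0$ on $X$ is $\exit(0)$, so this is $(0,0)$-rest. At $\bot$, all agents keep action $0$ and value $0$. If $\pi_{m-1}=\mathbf a_{m-1}$ on $X$, the active agent chooses among the joint actions in $E_m$. These carry the menu of turn $m$, together with exits that never attain the maximum. By induction, the standard iteration reproduces the script, and $\pi_m=\mathbf a_m$ on $X$ for all $m$.

The policies are thus periodic and not constant. The step from $\pi_m$ to $\pi_{m+1}$ is a unilateral deviation, and by Lemma~\ref{lem:epoch} it strictly raises the true value of some state. So no $\pi_m$ is a Nash equilibrium. Only finitely many tables $Q_m$ occur, and each has unique maximizers. This gives the margin $\zeta$.

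\emph{Step 3: perturbations.} Change each reward by at most $\omega$, and each transition distribution by at most $\omega$ in $\ell_1$. As long as the policies of the two runs agree, a sweep turns a discrepancy $d$ between their tables into at most $\gamma d+\omega(1+B)$. The discrepancy therefore never exceeds $H\omega(1+B)$. If this is less than $\zeta/4$, the policies agree forever, with margin $\zeta/2$. The finitely many profitable deviations also remain profitable for small $\omega$.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:sharp}}

\begin{proof}
Part (i) is Theorem~\ref{thm:conv}(ii) with $\tau=n-1$. The run in Theorem~\ref{thm:cycle} satisfies the uniqueness assumption, because of the margin $\zeta$. So for (ii) and (iii) it suffices to show $M\Lambda>1$, where $M=|S|-7$.

Taking $q=1$ in \eqref{eq:Lambda} gives $\Lambda\ge(n-1)H\gamma^{t+1}=\gamma\kappa/|S|$, which proves (ii).

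For (iii), let $M\ge1$. If $M\gamma^t>1$, take $q=0$. Otherwise take $q=\gamma^{\delta/2}$. Since $t-1\ge t/2$, we have $q^{t-1}\le(\gamma^t)^{\delta/4}\le M^{-\delta/4}$. By Bernoulli's inequality, $1-\gamma q\le(1+\delta/2)(1-\gamma)$. Hence
\[
M\Lambda\ge\kappa\Big(1-\frac7{|S|}\Big)\Big(\frac1{1+\delta/2}-M^{-\delta/4}\Big).
\]
The product of the last two factors depends only on $|S|$ and $\delta$, and it tends to $1/(1+\delta/2)$ as $|S|\to\infty$. It therefore exceeds $1/(1+\delta)$ for $|S|\ge S_0(\delta)$.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:sample}}

\begin{proof}
All tables are bounded by the larger of $H\|r\|$ and the norms of the initial tables. Write each sampled sweep in the form \eqref{eq:sweep}. Below, $c,C>0$ depend only on the game and the initial tables.

Fix a sweep of turn $m$ and a pair $(s,a)$, and condition on the history before the sweep. There are finitely many induced chains, all irreducible. So there is $p_0>0$ such that, from any state, $(s,a)$ is visited within $|S|$ steps with probability at least $p_0$. The number of visits during the sweep thus dominates a binomial variable with parameters $\lfloor L_m/|S|\rfloor$ and $p_0$. It is at least $cL_m$, except with probability $Ce^{-cL_m}$.

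Imagine that the sweep is continued forever. By the strong Markov property, the states that follow successive visits to $(s,a)$ are independent, with the law appearing in \eqref{eq:sweep}. Hoeffding's inequality and a union bound over the possible numbers of visits give, for $0<\epsilon\le1$,
\[
\Pr\big(|\xi_m^k(s,a)|>\epsilon\big)\le CL_m\exp(-cL_m\epsilon^2).
\]
For $\epsilon=\log^{-5/4}(m+2)$ we have $L_m\epsilon^2\ge\log^{3/2}(m+2)$, so these probabilities are summable over $m$, $k\le t$ and $(s,a)$. Put $e_m=\max_k\|\xi_m^k\|$. By the Borel--Cantelli lemma, almost surely $e_m\le\log^{-5/4}(m+2)$ for all large $m$. Then $e_m/\eta_m\to0$, and Theorem~\ref{thm:conv}(iii) applies to each such sample path.
\end{proof}

\end{document}
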